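\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tH}{\widetilde{\mathcal{H}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inc}{\operatorname{inc}}

\begin{document}
\title{On Convergence of the Alternating Projection Method\\
for Matrix Completion with an Overestimated Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Matrix completion is the task of finding a matrix $M\in\R^{n\times n}$ of low rank $r$ from its entries on a set $\Omega$ of positions. The standard model goes back to [Cand\`es and Recht, 2009\cite{CR}] and [Cand\`es and Tao, 2010\cite{CT}]. Each position belongs to $\Omega$ independently with probability $p$, and the compact singular value decomposition $M=U\Sigma V^\top$ is $\mu$-incoherent:
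\begin{equation}\label{incoh}
\|U^\top e_i\|^2\le \mu r/n,\qquad \|V^\top e_i\|^2\le \mu r/n,\qquad i=1,\dots,n .
\end{equation}
Perhaps the simplest method is the alternating projection (AP) algorithm. One guesses a rank $r_g$, and then alternately truncates the singular value decomposition to rank $r_g$ and restores the known entries. It is the fixed rank form of Hard-Impute in [Mazumder, Hastie and Tibshirani, 2010\cite{MHT}].

Much is known when the rank is given. Local linear convergence of AP under a tangent space condition is proved in [Lai and Varghese, 2017\cite{LV}]. See also [Lewis and Malick, 2008\cite{LM}], and [Vu, Chunikhina and Raich, 2021\cite{VCR}] for the asymptotic rate. The variant with step size $1/p$ is analyzed in [Jain and Netrapalli, 2015\cite{JN}] and [Ding and Chen, 2020\cite{DC}]. Multiscale algorithms now recover $M$ from $O(\mu rn\log n\log(n\kappa))$ entries, where $\kappa$ is the condition number [Cai, Lu and You, 2026\cite{CLY}], and even from the optimal $O(\mu rn\log n)$ entries [Hariri, 2026\cite{Ha}].

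As stressed in \cite{LV}, however, the rank is usually unknown, and at best one has an upper bound. If $r_g>r$, then
\begin{equation}\label{bad}
M+t\,e_ie_j^\top,\qquad (i,j)\notin\Omega,\quad t\in\R,
\end{equation}
has rank at most $r_g$, has the right known entries, and is a fixed point of AP. The constraints no longer determine $M$ even approximately, and no neighborhood of $M$ is attracted to $M$. For a wrong guess, \cite{LV} discusses convergent subsequences under a finiteness assumption, with no estimate of their distance to $M$. A regularized AP is studied in [Bellavia, Rebegoldi and Silei, 2025\cite{BRS}]. We know of no recovery guarantee for AP with $r_g>r$.

The closest result concerns another algorithm. [Ma and Fattahi, 2024\cite{MF}] show that factored gradient descent with an overestimated rank approximates a positive semidefinite $M$. The initial point must be small and aligned with $M$, and accuracy $\varepsilon$ requires $np$ of order $\kappa^6\mu^4r^9\log^2n\log^6(1/\varepsilon)$.

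The purpose of this paper is to show that the unmodified AP algorithm finds $M$ in spite of (\ref{bad}), provided that it starts from a \emph{random} matrix, and that the customary zero-filled start does not have this property. Let $r_g\ge r$ and $p\le1/2$. Let the start have size $\alpha\ge\|M\|$, and let $L$ be a fixed power of $2\mu r_g\log n$. The following statements hold with high probability.
\begin{enumerate}
\item If $np\ge L^2$, the error decreases at the rate $1-p$ until it is below
\begin{equation}\label{eps}
\varepsilon=L\,\alpha\exp\big(-\sqrt{np}/L\big).
\end{equation}
This holds for every incoherent $M$, with no assumption on its singular values. See Theorem~\ref{main}.
\item If also $np^{r_g+1}\ge L$ and $\sigma_r(M)\ge 8n\varepsilon$, the iterates converge to a completion within $\varepsilon$ of $M$. See Theorem~\ref{limit}.
\item There is a rank one matrix with entries between $1$ and a constant for which, with half of the entries known and $r_g=2$, the zero-filled start leads to a completion whose maximum entry error is of order one. For the same data, a random start gives the error $\exp(-n^{1/2-o(1)})$. See Theorem~\ref{zero}.
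\end{enumerate}

The proof of the first statement has two main ingredients. The truncation may be discontinuous or very unstable along the trajectory, which obstructs the leave-one-out comparisons used in \cite{DC,MF}. We construct instead a submultiplicative norm on $\R^n$ in which the centered sampling matrix is small. It controls all trajectories at once and needs no spectral gap. The moment count behind it is a tree version of estimates in [Erd\H{o}s, Knowles, Yau and Yin, 2013\cite{EKYY}] and \cite{JN}. Related expansions appear in [Bayati, Lelarge and Montanari, 2015\cite{BLM}] and \cite{Ha}.

Secondly, we show that a trajectory can fall behind the rate $1-p$ only by expanding a certain volume of dimension $O(r_g^2)$, and that there is little room for such expansion. This uses the cone and volume technique of hyperbolic dynamics (cf.\ [Bowen and Ruelle, 1975\cite{BR}]), in the spirit of the saddle point analysis in [Jin, Ge, Netrapalli, Kakade and Jordan, 2017\cite{Jin}].

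The paper is organized as follows. In \S2 we prove the error estimate for a random start, first for large and then for small $p$. In \S3 we study the limit of the iterates. In \S4 we treat the zero-filled start. We close in \S5 with remarks on what remains open.

\section{The Alternating Projection Algorithm with a Random Initial Guess}
Write $s=r_g$. Let $\cH(X)$ be a truncation of the singular value decomposition of $X$ to its $s$ largest terms, with ties broken arbitrarily. Let $P_\Omega$ set the entries outside $\Omega$ to zero.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1: Alternating Projections} (cf.\ \cite{LV})\\
\textbf{Data:} $P_\Omega(M)$, a guessed rank $s$ and an initial guess $X_0$. For $k=0,1,2,\dots$\\
\hspace*{2em}\textbf{Step 1:} $Y_k=\cH(X_k)$.\\
\hspace*{2em}\textbf{Step 2:} $X_{k+1}=Y_k+P_\Omega(M-Y_k)$.}}
\medskip

\noindent The \emph{random initial guess} is $X_0=\alpha G_1G_2^\top$. Here $\alpha\ge\|M\|$, and $G_1,G_2\in\R^{n\times s}$ have independent $N(0,1/n)$ entries, independent of $\Omega$. In this section and the next we assume (\ref{incoh}) and
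\begin{equation}\label{ass}
1\le r\le s,\quad n\ge3,\quad \frac{L^2}{n}\le p\le\frac12,\qquad\text{where } L=\Gamma^{C_*},\quad \Gamma=2\mu s\log n,
\end{equation}
and $C_*$ is a large absolute constant. We put $K=\lceil \sqrt{n/p}\,/L\rceil$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\odot$ the entrywise product, and $P_U^\perp=I-P_U=I-UU^\top$. For matrices $\hat U,\hat V$ with orthonormal columns, $T(\hat U,\hat V)$ is the space of all $\hat UA^\top+B\hat V^\top$. If $Z=\hat U\hat\Sigma\hat V^\top$, this is the tangent space $T_Z$ of the fixed rank manifold at $Z$.

The letters $c,C$ denote absolute constants. We write $O^*(x)$ for a quantity of size at most $\Gamma^Cx$, where the exponent does not depend on $C_*$. In this notation matrices are measured in the Frobenius norm, and linear maps on matrices in the induced norm. The constant $C_*$ is chosen last. Thus $O^*(1/L)$ is as small as we please, and $n$ exceeds every $O^*(1)$ that occurs.

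We divide out the expected rate of convergence. Let
\[
h=\frac p{1-p},\quad Z_k=\frac{Y_k}{\alpha(1-p)^k},\quad M_k=\frac{M}{\alpha(1-p)^k},\quad F_k=M_k-Z_k,\quad \cN=\frac1pP_\Omega-I .
\]
Then Algorithm 1 reads
\begin{equation}\label{rec}
Z_{k+1}=\cH\big(Z_k+hM_k+h\,\cN F_k\big),\qquad M_{k+1}=M_k+hM_k .
\end{equation}
Our goal is to show $\|F_k\|_F\le\Lambda$ for all $k\le K$. The number $\Lambda$, with $1\le\Lambda=O^*(1)$, will be specified separately in \S\ref{large} and \S\ref{small}.

\subsection{Incoherence of the Iterates}
We have $\cN A=nW\odot A$, where $W_{ij}=(p^{-1}1_{(i,j)\in\Omega}-1)/n$. Let $\eta=C\log^3n/\sqrt{np}$ with $C$ large. By (\ref{ass}),
\begin{equation}\label{budget}
\eta=O^*(1/L),\qquad Kh\eta=O^*(1/L),\qquad h\eta\ge 1/n .
\end{equation}

\begin{lemma}\label{norm}
Fix $m\le4n$ vectors $f_l\in\R^n$ with $\|f_l\|_\infty\le1$. With probability at least $1-n^{-6}$, we have $\|W\|\le\eta$, and there is a norm $\|\cdot\|_\circ$ on $\R^n$ such that $\|f_l\|_\circ\le2$ for all $l$ and, for all $x,y$,
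\[
\|x\|_\infty\le\|x\|_\circ,\qquad \|x\odot y\|_\circ\le\|x\|_\circ\|y\|_\circ,\qquad \|Wx\|_\circ,\ \|W^\top x\|_\circ\le\eta\|x\|_\circ .
\]
\end{lemma}
\begin{proof}
The matrix Bernstein inequality \cite{Tr} gives $\|W\|\le C\log n/\sqrt{np}\le\eta$ with probability at least $1-n^{-7}$.

Consider expressions formed from the $f_l$ by the operations $\odot$, $W$ and $W^\top$. The \emph{size} of an expression is its number of symbols other than $\odot$. Let $\ell=\lceil\log_2n\rceil$. There are at most $(m+4)^{4\ell}=\exp(O(\log^2n))$ expressions of size at most $2\ell$.

An expression $x$ with $j\ge1$ matrix symbols corresponds to a rooted tree with $j$ oriented edges, and
\[
x_i=\sum_{\varphi}\ \prod_v g_v(\varphi(v))\prod_{u\to v}W_{\varphi(u)\varphi(v)} .
\]
Here $\varphi$ runs over the maps from the vertices to $\{1,\dots,n\}$ that send the root to $i$, and $\|g_v\|_\infty\le1$. For even $q$, the power $x_i^q$ is a sum of the same form for a tree with $qj$ edges.

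Group the maps $\varphi$ by the partition of the vertices which they induce. There are at most $(qj+1)^{qj}$ partitions. Suppose that a partition involves $e$ distinct entries of $W$. Its expectation vanishes unless each entry occurs at least twice, and then $e\le qj/2$. By connectedness it has at most $e+1$ blocks, so it comes from at most $n^e$ maps. As $\mathbb E|W_{11}|^t\le n^{-1}(np)^{1-t}$ for $t\ge2$, it contributes at most $(np)^{e-qj}\le(np)^{-qj/2}$. Therefore
\[
\mathbb E\,x_i^q\le\big((qj+1)/\sqrt{np}\big)^{qj}.
\]
Take $q$ to be a large multiple of $\log^2n$. By Markov's inequality and a union bound, with probability at least $1-n^{-7}$ every expression of size at most $2\ell$ satisfies $\|x\|_\infty\le(\eta/2)^j$.

Define the \emph{scaled value} of an expression by using $f_l/2$, $W/\eta$ and $W^\top/\eta$ in place of $f_l$, $W$ and $W^\top$. A scaled value of size $t\le2\ell$ has maximum norm at most $2^{-t}$. If $t>\ell$, it therefore lies in the Euclidean unit ball $B$.

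Let the unit ball of $\|\cdot\|_\circ$ be the absolutely convex hull of $B$ and the scaled values of size at most $\ell$. It lies in $[-1,1]^n$ and contains each $f_l/2$. The product of two such scaled values, and the image of one under $W/\eta$ or $W^\top/\eta$, is a scaled value of size at most $2\ell$, and so lies in the hull. Finally, $B$ is mapped into itself by $W/\eta$, by $W^\top/\eta$ and by multiplication with any vector in $[-1,1]^n$. The inequalities follow by linearity.
\end{proof}

Take the polar decompositions $P_U^\perp G_1=U'S_1$ and $P_V^\perp G_2=V'S_2$. Then
\[
G_1=[U\ U']\,\theta_1,\quad G_2=[V\ V']\,\theta_2,\quad\text{where }\
\theta_1=\begin{bmatrix}U^\top G_1\\ S_1\end{bmatrix},\quad
\theta_2=\begin{bmatrix}V^\top G_2\\ S_2\end{bmatrix}.
\]
By rotation invariance, $U',V',\theta_1,\theta_2$ are independent, and $U',V'$ are uniformly distributed frames orthogonal to $U,V$. Put $\theta_*=[0\ \ I_s]^\top$. By Gaussian tail bounds, with probability at least $1-n^{-6}$ the entries of $U',V'$ are $O(\sqrt{\log n/n})$ and
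\begin{equation}\label{theta}
\|\theta_1-\theta_*\|_F<s\eta,\qquad\|\theta_2-\theta_*\|_F<s\eta .
\end{equation}
Apply Lemma~\ref{norm} to the columns of $U,U',V,V'$, each divided by its maximum norm. \emph{Until Theorem~\ref{main}, we fix $U',V',\Omega$ with these properties and let $\theta_1,\theta_2$ be arbitrary subject to (\ref{theta}).}

Let $|x|=\sqrt n\|x\|_\circ$, so that $|x|\ge\sqrt n\|x\|_\infty\ge\|x\|$. For a matrix $A$ let $|A|=\max_{\|x\|\le1}|Ax|$. Then $|AB|\le|A|\,\|B\|$, and both $|[U\ U']|$ and $|[V\ V']|$ are at most some $\beta=O^*(1)$. From $\cN(xy^\top)w=n\,x\odot W(y\odot w)$ we get
\begin{equation}\label{N1}
\|\cN(xy^\top)\|\le\eta|x||y|,\qquad |\cN(xy^\top)w|,\ |\cN(xy^\top)^\top w|\le\eta|x||y||w| .
\end{equation}
For arbitrary vectors $u,v$, both of the quantities
\[
\langle xu^\top,\cN(yv^\top)\rangle=n\langle u\odot v,W^\top(x\odot y)\rangle,\qquad
\langle xu^\top,\cN(vy^\top)\rangle=n\langle x\odot v,W(u\odot y)\rangle
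\]
are bounded by $\eta|x||y|\|u\|\|v\|$, and so are their transposed versions. Summing over columns, we obtain
\begin{equation}\label{N2}
P_{T(\hat U_1,\hat V_1)}\,\cN\,P_{T(\hat U_2,\hat V_2)}=O^*(\eta)
\end{equation}
whenever the four frames have at most $s$ columns and norm $|\cdot|=O^*(1)$.

Let $\inc(Z)=\max\{|P_U^\perp Z|,|P_V^\perp Z^\top|\}$. If $Z=\hat U\hat\Sigma\hat V^\top$ has rank $s$ and $\sigma_s(Z)\ge1/4$, then $\hat U=P_U\hat U+P_U^\perp Z\hat V\hat\Sigma^{-1}$, and similarly for $\hat V$. Hence
\begin{equation}\label{frames}
|\hat U|,\ |\hat V|\le\beta+4\inc(Z).
\end{equation}
We call a matrix $Z$ of rank $s$ \emph{regular} at step $k$ if
\[
\sigma_s(Z)\ge\tfrac12,\qquad\|M_k-Z\|_F\le2\Lambda,\qquad\inc(Z)\le3\beta,\qquad\|P_U^\perp Z\|\le2 .
\]

\begin{lemma}\label{regular}
There is $\eta_1=O^*(\eta)$ such that the following hold.
\begin{enumerate}
\item[(a)] If $Z$ is regular at step $k$, then $E=\cN(M_k-Z)$ satisfies
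\begin{equation}\label{E}
\|E\|\le\eta_1,\qquad |Ew|,\ |E^\top w|\le\eta_1|w|\quad\text{for all }w .
\end{equation}
\item[(b)] Let $Z$ be regular at step $k$, let $E$ be any matrix satisfying (\ref{E}), and let $Z_+=\cH(Z+hM_k+hE)$. If $\sigma_s(Z_+)\ge1/4$, then $\inc(Z_+)\le\inc(Z)+hO^*(\eta)$ and $\|P_U^\perp Z_+\|\le\|P_U^\perp Z\|+h\eta_1$.
\item[(c)] Let $k\le K$. If $\sigma_s(Z_j)\ge1/2$ and $\|F_j\|_F\le2\Lambda$ for all $j\le k$, then $Z_0,\dots,Z_k$ are regular.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $F=M_k-Z=U(F^\top U)^\top-(P_U^\perp Z\hat V)\hat V^\top$. We have
\[
|F^\top U|\le|P_VF^\top|+|P_V^\perp Z^\top|\le2\Lambda\beta+3\beta .
\]
By (\ref{frames}), $F$ is thus a sum of at most $2s$ terms $xy^\top$ with $|x||y|=O^*(1)$. Now apply (\ref{N1}).

(b) Let $\hat V_+$ be the right singular frame of $Z_+$. Since $P_U^\perp M_k=0$,
\begin{equation}\label{cons}
P_U^\perp Z_+=(P_U^\perp Z+hP_U^\perp E)\,\hat V_+\hat V_+^\top .
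\end{equation}
This gives the second inequality. Next, $|P_U^\perp w|\le(1+\beta)|w|$. So (\ref{cons}), its analogue for $Z_+^\top$, and (\ref{frames}) give
\[
\inc(Z_+)\le\inc(Z)+h(1+\beta)\eta_1\big(\beta+4\inc(Z_+)\big).
\]
The coefficient of $\inc(Z_+)$ on the right is less than $1/2$, and the first inequality follows.

(c) By (\ref{theta}), $\inc(Z_0)\le2\beta$ and $\|P_U^\perp Z_0\|\le3/2$. Use (a), (b) and (\ref{budget}) inductively.
\end{proof}

We call step $k$ \emph{active} if $M_k$ has a singular value in $[n^{-10},n^{10}]$, and \emph{quiet} otherwise. Each singular value spends at most $1+20p^{-1}\log n$ steps in this interval. So the number $m_a$ of active steps satisfies
\begin{equation}\label{active}
h\,m_a\le Cs\log n .
\end{equation}
Put $R_k=F_{k+1}-F_k=Z_k+hM_k-Z_{k+1}$.

\begin{lemma}\label{quiet}
If step $k$ is quiet, $Z$ has rank $s$ and $\|M_k-Z\|_F\le3\Lambda$, then $\sigma_{s+1}(Z+hM_k)\le n^{-9}$. If $Z_k$ is regular, then $\|R_k\|_F\le4\sqrt s$, and $R_k=hO^*(\eta)$ when step $k$ is quiet.
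\end{lemma}
\begin{proof}
In its singular bases, $M_k=\operatorname{diag}(\Sigma_1,\Sigma_2)$ with $\Sigma_1\succeq n^{10}I$ and $\|\Sigma_2\|\le n^{-10}$, where $\Sigma_1$ may be empty. The leading blocks of $Z$ and $Z+hM_k$ have inverses of norm at most $2n^{-10}$. Their off-diagonal blocks have norm at most $3\Lambda$. So their Schur complements differ by at most $C\Lambda^2n^{-10}\le n^{-9}$ in norm. Correcting the trailing block of $Z+hM_k$ by this difference gives a matrix of the same rank as $Z$. This proves the first claim.

The matrix $R_k$ has rank at most $3s$, and $\|R_k\|\le\sigma_{s+1}(Z_k+hM_k)+2h\eta_1$ by (\ref{rec}). Since $r\le s$, we always have $\sigma_{s+1}(Z_k+hM_k)\le\|P_U^\perp Z_k\|\le2$. The remaining claims follow, using $h\eta\ge1/n$.
\end{proof}

Finally, extend $[U\ U']$ and $[V\ V']$ to orthonormal bases of $\R^n$. In the next two subsections we represent matrices in this pair of bases, and transposes, traces and positivity refer to this representation. Then
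\[
M_k\succeq0,\qquad Z_0=\operatorname{diag}(\theta_1\theta_2^\top,0)=\operatorname{diag}(0_r,I_s,0)+O^*(\eta),\qquad\|F_0\|_F\le3\sqrt s .
\]

\subsection{Convergence of Algorithm 1 When $p$ Is Large}\label{large}
Let $a$ be the absolute constant which will be fixed in \S\ref{small}. In this subsection only, the exponents in $O^*$ may depend on $a$. Suppose that $p>\Gamma^{-a}$. Then $m_a=O^*(1)$, and we take $\Lambda=4\sqrt s\,(m_a+1)$.

\begin{lemma}\label{largelemma}
If $p>\Gamma^{-a}$, then $\sigma_s(Z_k)\ge1/2$ and $\|F_k\|_F\le\Lambda$ for all $k\le K$.
\end{lemma}
\begin{proof}
Let $\phi(Z)$ be the $s$th largest eigenvalue of $(Z+Z^\top)/2$. By the minimax principle, $\phi(Z)\le\sigma_s(Z)$. Let $\psi(Z)=\|Z\|_*-\tr Z$, where $\|\cdot\|_*$ is the nuclear norm. The function $\psi$ is nonnegative and subadditive, and it vanishes on positive semidefinite matrices. For $Z=\hat U\hat\Sigma\hat V^\top$ of rank $s$ we claim that
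\begin{equation}\label{phipsi}
\phi(Z)\ge\sigma_s(Z)-\psi(Z).
\end{equation}
Indeed, let $A=(\hat U+\hat V)/2$ and $B=(\hat U-\hat V)/2$. Then $(Z+Z^\top)/2=A\hat\Sigma A^\top-B\hat\Sigma B^\top$, $A^\top A=I-B^\top B$ and $\tr(B\hat\Sigma B^\top)=\psi(Z)/2$. The $s$th eigenvalue of $A\hat\Sigma A^\top$ is at least $\sigma_s(Z)(1-\|B\|^2)\ge\sigma_s(Z)-\psi(Z)/2$. This proves (\ref{phipsi}).

Let $k<K$, and assume that $\phi(Z_j)\ge3/4$ and $\|F_j\|_F\le\Lambda$ for $j\le k$. These $Z_j$ are regular by Lemma~\ref{regular}. By Lemma~\ref{quiet} and (\ref{budget}),
\[
\|F_{k+1}\|_F\le3\sqrt s+4\sqrt s\,m_a+O^*(1/L)\le\Lambda .
\]
For $j\le k$, positivity of $M_j$ gives
\begin{equation}\label{sig}
\sigma_s(Z_{j+1})\ge\phi(Z_j+hM_j+h\cN F_j)\ge\phi(Z_j)-h\eta_1 .
\end{equation}
Let $T=T_{Z_{j+1}}$. Then $Z_j+hM_j+hP_T\cN F_j=Z_{j+1}+Q$ with $Q\in T^\perp$. The two summands on the right have orthogonal row spaces and orthogonal column spaces, so $\psi$ is additive on them. Hence
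\[
\psi(Z_{j+1})\le\psi(Z_j)+2h\|P_T\cN F_j\|_*\le\psi(Z_j)+4sh\eta_1 ,
\]
and so $\psi(Z_{j+1})=O^*(1/L)$. By (\ref{phipsi}) and (\ref{sig}), an active step lowers $\phi$ by at most $O^*(1/L)$. A quiet step lowers it by at most $\|R_j\|=hO^*(\eta)$. Therefore $\phi(Z_{k+1})\ge1-O^*(1/L)\ge3/4$, which completes the induction.
\end{proof}

\subsection{Convergence of Algorithm 1 When $p$ Is Small}\label{small}
Now let $p\le\gamma:=\Gamma^{-a}$. There are too many active steps for the preceding argument, and we must use the randomness of $\theta_1,\theta_2$. We take $\Lambda=C_1s^2\log n$. The absolute constant $C_1\ge5$ is chosen first, then $a$, and then $C_*\ge a$. In this subsection the exponents in $O^*$ do not depend on $a$, so $O^*(\sqrt\gamma)$ is as small as we please. Note that $\eta$ and $Kh\eta$ are $O^*(\gamma)$.

We first recall the derivative of the truncation, which is also the main tool in \cite{LV}.

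\begin{theorem}[Feppon and Lermusiaux, 2018\cite{FL}]\label{FLthm}
Let $X=\sum_i\sigma_iu_iv_i^\top$ be a singular value decomposition with $\sigma_s>\sigma_{s+1}$, and let $E_{ij}^\pm=(u_jv_i^\top\pm u_iv_j^\top)/\sqrt2$. Then $\cH$ is differentiable at $X$, and
\[
\nabla\cH(X)A=P_{T_{\cH(X)}}A+\sum_{i\le s<j}\Big[\frac{\sigma_j}{\sigma_i-\sigma_j}\langle A,E^+_{ij}\rangle E^+_{ij}-\frac{\sigma_j}{\sigma_i+\sigma_j}\langle A,E^-_{ij}\rangle E^-_{ij}\Big].
\]
\end{theorem}

In particular, $\nabla\cH(X)$ is self-adjoint and vanishes on $T_{\cH(X)}^\perp$. Since $\|Z_k\|$ becomes exponentially large, we need derivative bounds which do not involve it.

\begin{lemma}\label{smooth}
There is a smooth map $\tH$ on $\R^{n\times n}$ which equals $\cH$ wherever $\sigma_s\ge1/4$ and $\sigma_{s+1}\le1/8$, and which satisfies
\[
\|\nabla^j\tH(X)[A_1,\dots,A_j]\|_\bullet\le C\|A_1\|_\bullet\|A_2\|\cdots\|A_j\|,\qquad j=1,2,3 .
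\]
Here $\|\cdot\|_\bullet$ is the operator or the Frobenius norm. Consequently, if $B$ has rank $s$ and $\|A\|\le\sigma_s(B)/8$, then
\begin{equation}\label{taylor}
\|\cH(B+A)-B-P_{T_B}A\|_\bullet\le C\|A\|_\bullet^2/\sigma_s(B).
\end{equation}
\end{lemma}
\begin{proof}
Fix a smooth odd function $g$ with $g(x)=x$ for $|x|\le1/8$ and $g(x)=0$ for $|x|\ge1/4$. Let $\tH(X)=X-g(X)$, where $g$ acts on the singular values. The matrix $g(X)$ is an off-diagonal block of $\int\hat g(t)e^{itS}dt$, where $S=\left[\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right]$. By Duhamel's formula, the $j$th derivative of $e^{itS}$ obeys the stated bound with constant $C|t|^j$. As $\hat g$ decays rapidly, we may integrate in $t$. Taylor's formula and scaling give (\ref{taylor}).
\end{proof}

Let $\cD_k$ be the set of matrices $Z$ of rank $s$ with $\sigma_s(Z)\ge1/3$ and $\|M_k-Z\|_F\le3\Lambda$. The map $\tH$ fixes these matrices. Integrating $\nabla\tH$ along the segment from $Z'$ to $Z$, we find that if $Z,Z'\in\cD_k$ lie within Frobenius distance $\omega$ of $\bar Z\in\cD_k$, then $\Delta=Z-Z'$ satisfies
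\begin{equation}\label{chord}
\|\Delta-P_{T_{\bar Z}}\Delta\|_F\le C\omega\|\Delta\|_F .
\end{equation}
For a given $k$, define the true step, the noiseless step and its discarded part by
\[
\Psi(Z)=\cH\big(Z+hM_k+h\cN(M_k-Z)\big),\quad\Phi(Z)=\cH(Z+hM_k),\quad\rho(Z)=Z+hM_k-\Phi(Z).
\]
With $F=M_k-Z$ we have $Z+hM_k=(1+h)(Z+pF)$. Since $p\Lambda$ is small, $\cH=\tH$ near every matrix that is truncated below.

\begin{lemma}\label{noise}
Let $Z,Z'$ be regular at step $k$, and let $\Delta=Z-Z'$. Then
\[
\Psi(Z)=\Phi(Z)+hO^*(\eta),\qquad\Psi(Z)-\Psi(Z')=\Phi(Z)-\Phi(Z')+hO^*(\eta)\|\Delta\|_F .
\]
If step $k$ is quiet, then $\Psi(Z)-\Psi(Z')=\Delta+hO^*(\eta)\|\Delta\|_F$.
\end{lemma}
\begin{proof}
The matrix $\Psi(Z)-\Phi(Z)$ has rank at most $2s$ and operator norm at most $Ch\eta_1$. This is the first claim.

Let $X=Z+hM_k$ and $E=\cN(M_k-Z)$, and define $X',E'$ likewise. By the bound on $\nabla^2\tH$,
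\[
\cH(X+hE)-\cH(X'+hE)=\Phi(Z)-\Phi(Z')+hO^*(\eta)\|\Delta\|_F .
\]
With $X_t=X'+h(tE+(1-t)E')$, we also have
\[
\cH(X'+hE)-\cH(X'+hE')=-h\int_0^1\nabla\cH(X_t)\,P_{T_{\cH(X_t)}}\,\cN\Delta\,dt .
\]
Condition (\ref{E}) is convex. So by Lemma~\ref{regular}(b) and (\ref{frames}), the singular frames of $\cH(X_t)$ have norm $|\cdot|=O^*(1)$. Moreover $\Delta\in T(\hat U,\hat V')$, where $\hat U$ is the left frame of $Z$ and $\hat V'$ is the right frame of $Z'$. Thus (\ref{N2}) gives the second claim.

For a quiet step, Lemma~\ref{quiet} gives $\|\rho\|_F\le n^{-8}$ on $\cD_k$. It suffices to show that $\|\rho(Z)-\rho(Z')\|_F\le Cn^{-4}\|\Delta\|_F$, and this is clear if $\|\Delta\|_F\ge n^{-4}$. Extend $\rho$ by $\rho(Z)=g(Z+hM_k)$, which has bounded first and second derivatives. For a unit vector $\xi\in T_Z$ and $t=n^{-4}$, the matrix $\cH(Z+t\xi)=Z+t\xi+O(t^2)$ lies in $\cD_k$. Hence $t\|\nabla\rho(Z)\xi\|_F\le2n^{-8}+Ct^2$, that is, $\|\nabla\rho(Z)\xi\|_F\le Cn^{-4}$. Taylor's formula and (\ref{chord}) now settle the case $\|\Delta\|_F<n^{-4}$.
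\end{proof}

Let $\Sy$ be the space of symmetric matrices supported in the leading $(r+s)\times(r+s)$ block, and let $\Pi$ be the orthogonal projection onto $\Sy$. The next lemma says that, near a positive semidefinite matrix, the noiseless step is to first order expanding along $\Sy$ and contracting across $\Sy$.

\begin{lemma}\label{linear}
For $Z,Z'\in\cD_k$ and $\Delta=Z-Z'$, we have $\rho(Z)=hO^*(1)$ and $\rho(Z)-\rho(Z')=hO^*(1)\|\Delta\|_F$.

Let $\bar Z\in\cD_k\cap\Sy$ be positive semidefinite, with $\|P_U^\perp\bar Z\|\le3$ and nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_s$. Put
\[
T=T_{\bar Z},\qquad N=P_{T^\perp}M_k,\qquad\tau=\tr N\cdot\sum_{i\le s}\lambda_i^{-1}.
\]
Then $\|N\|_F^2\le9\Lambda\tau$. The projections $P_T$ and $\Pi$ commute, and $T\cap\Sy$ has dimension $d=rs+s(s+1)/2$. There is a linear map $\cB=O^*(1)$, commuting with $\Pi$, such that:
\begin{enumerate}
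\item[(a)] $\langle\xi,\cB\xi\rangle\ge0$ for $\xi\in\Sy$, and $\langle\xi,\cB\xi\rangle\le0$ for $\xi\in\Sy^\perp$;
\item[(b)] the compression of $\cB$ to $T\cap\Sy$ has trace $\tau$;
\item[(c)] if $Z,Z'$ lie within Frobenius distance $\omega$ of $\bar Z$, then
\[
\rho(Z)=hN+hO^*(p+\omega),\qquad\Phi(Z)-\Phi(Z')=(I+h\cB)\Delta+hO^*(p+\omega)\|\Delta\|_F .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $Z\in\cD_k$ and $F=M_k-Z$, homogeneity of $\cH$ gives
\begin{equation}\label{rho}
\rho(Z)=(1+h)\big(Z+pF-\cH(Z+pF)\big)=h\int_0^1\big(I-\nabla\tH(Z+tpF)\big)F\,dt .
\end{equation}
The right side and its derivative in $Z$ are $hO^*(1)$ on the whole ball $\|F\|_F\le3\Lambda$. This proves the first assertions.

Let $P$ project onto the range of $\bar Z$, and let $\bar F=M_k-\bar Z$. Then $N=P^\perp M_kP^\perp$ is a positive semidefinite element of $\Sy$, and $N=P^\perp P_U\bar FP^\perp$. Because $s\ge r$, we have $\|P^\perp P_U\|\le\|P_U^\perp P\|\le3/\lambda_s$. Hence $\|N\|_F^2\le\|N\|\tr N\le9\Lambda\tau$.

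Let $\cL=\nabla^2\cH(\bar Z)[\bar F,\cdot\,]$, which is self-adjoint, and set
\[
\cB=\cL P_T-P_T\cL P_{T^\perp}.
\]
Then $\cB=\cL$ on $T$, and the self-adjoint part of $\cB$ is $P_T\cL P_T$. Consider the finite group generated by transposition and by left and right multiplication with $\operatorname{diag}(I_{r+s},-I)$. It commutes with $\tH$, it fixes $\bar Z$ and $\bar F$, and its average is $\Pi$. So $\Pi$ commutes with $P_T$, $\cL$ and $\cB$.

To compute $P_T\cL P_T$, split $\bar F=P_T\bar F+N$. The first part contributes $P_T\dot P_TP_T$, where $\dot P_T$ is a derivative of the tangent projection along the rank $s$ manifold. This is zero, as one sees by differentiating $P_T^2=P_T$. For the second part, choose an orthonormal basis $u_1,\dots,u_{r+s}$ of the leading block with $\bar Z=\sum_{i\le s}\lambda_iu_iu_i^\top$ and $N=\sum_{j>s}\nu_ju_ju_j^\top$. Apply Theorem~\ref{FLthm} at $\bar Z+tN$ and let $t\downarrow0$. We get
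\[
\langle\xi,\cB\xi\rangle=\sum_{i\le s<j\le r+s}\frac{\nu_j}{\lambda_i}\big(\langle\xi,E^+_{ij}\rangle^2-\langle\xi,E^-_{ij}\rangle^2\big),\qquad E^+_{ij}\in T\cap\Sy,\quad E^-_{ij}\in\Sy^\perp .
\]
This gives (a) and (b). In this basis $T\cap\Sy$ consists of the symmetric matrices whose trailing $r\times r$ block vanishes, so its dimension is $d$.

Within distance $\omega$ of $\bar Z$, the right side of (\ref{rho}) equals $hN+hO^*(p+\omega)$, and its derivative equals $-h(\cL+P_{T^\perp})+hO^*(p+\omega)$. Together with (\ref{chord}), this proves (c).
\end{proof}

By (a), the map $I+h\cB$ does not shorten vectors in $\Sy$, and it lengthens vectors in $\Sy^\perp$ by a factor of at most $1+O^*(h^2)$.

Let $k_*\ge1$ be the first $k$ with $\|F_k\|_F\ge\Lambda$, and let $k_*=\infty$ if there is none.

\begin{lemma}\label{single}
For $k\le\min\{k_*,K\}$, the matrix $Z_k$ is regular, and $\bar Z_k=\cH(\Pi Z_k)$ is a positive semidefinite element of $\Sy$ with $Z_k-\bar Z_k=O^*(\gamma)$. Let $N_k,\tau_k,\cB_k$ be the objects of Lemma~\ref{linear} at $\bar Z_k$. If $k_*\le K$, then
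\begin{equation}\label{lag}
\sum_{k<k_*,\ k\ \mathrm{active}}h\tau_k\ge\Lambda/36 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta_k=\|Z_k-\Pi Z_k\|_F$. As $\bar Z_k$ is a best rank $s$ approximation of $\Pi Z_k$, we have $\|Z_k-\bar Z_k\|_F\le2\delta_k$. We prove by induction that $Z_k$ is regular, $\sigma_s(P_U^\perp Z_k)\ge1/2$, $\delta_k\le\sqrt\gamma$ and $\bar Z_k\succeq0$. This holds for $k=0$, where $\delta_0=O^*(\eta)$. Assume it up to some $k<\min\{k_*,K\}$.

Let $j\le k$. By Lemmas~\ref{noise} and \ref{linear}, $R_j=hO^*(1)$. So $\|F_{k+1}\|_F\le2\Lambda$, and
\begin{equation}\label{slow}
Z_{j+1}=(1+h)Z_j+hO^*(1).
\end{equation}
If step $j$ is quiet, then $\sigma_s(P_U^\perp Z_j)$ and $\delta_j$ change by at most $\|R_j\|_F=hO^*(\eta)$, because $P_U^\perp M_j=0$ and $M_j\in\Sy$.

Suppose that step $j$ is active, and let $Q$ project onto the row space of $Z_{j+1}$. By (\ref{slow}), $Z_jQ^\perp=hO^*(1)$. Hence $\sigma_s(P_U^\perp Z_jQ)^2\ge\sigma_s(P_U^\perp Z_j)^2-O^*(h^2)$. By (\ref{cons}), $\sigma_s(P_U^\perp Z_j)$ therefore drops by at most $hO^*(\gamma)$. Next apply Lemma~\ref{linear}(c) to the pair $Z_j,\bar Z_j$, and project onto $\Sy^\perp$. Since $\Phi(\bar Z_j)\in\Sy$, we obtain
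\[
\delta_{j+1}\le\delta_j+hO^*(p+\delta_j)\delta_j+hO^*(\eta)\le\delta_j+hO^*(\gamma).
\]

Summing with (\ref{budget}) and (\ref{active}) gives $\sigma_s(P_U^\perp Z_{k+1})\ge1-O^*(\gamma)$ and $\delta_{k+1}=O^*(\gamma)\le\sqrt\gamma$. So $Z_{k+1}$ is regular by Lemma~\ref{regular}(c). The nonzero eigenvalues of $\bar Z_{k+1}\in\Sy$ have modulus at least $1/3$. By (\ref{slow}), this matrix is within $O^*(\gamma)$ of $(1+h)\bar Z_k\succeq0$, so those eigenvalues are positive. The induction is complete.

In an active step, $R_k=hN_k+hO^*(\gamma)$ and $\langle F_k,N_k\rangle=\|N_k\|_F^2+O^*(\gamma)$. Thus
\[
\|F_{k+1}\|_F^2\le\|F_k\|_F^2+18\Lambda h\tau_k+hO^*(\gamma).
\]
In a quiet step, $\|F_k\|_F^2$ changes by $hO^*(\eta)$. If $k_*\le K$, summation gives $\Lambda^2\le9s+1+18\Lambda\sum h\tau_k$. As $\Lambda^2\ge20s$, this implies (\ref{lag}).
\end{proof}

By Lemma~\ref{linear}(b), the sum in (\ref{lag}) is approximately the logarithm of a volume expansion factor. We now show that such a large expansion is unlikely.

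\begin{lemma}\label{volume}
The probability, over $\theta_1,\theta_2$, that (\ref{theta}) holds and $k_*\le K$ is at most $n^{-6}$.
\end{lemma}
\begin{proof}
The $\theta_i$ lie in the $d$-dimensional space of $(r+s)\times s$ matrices with a symmetric lower block. Fix $w=\theta_1-\theta_2$, and regard $Z_k$ as a function of $\theta=\theta_2$. Fix $1\le m\le K$. Let $\Theta$ be the set of $\theta$ for which (\ref{theta}) holds and $k_*\ge m$. It is open, and $Z_0,\dots,Z_m$ are smooth on it.

\emph{Step 1: chords stay close to $\Sy$.} Take $\theta\ne\theta'$ in $\Theta$. Let $\Delta_k=Z_k(\theta)-Z_k(\theta')$ and $t_k=\|\Delta_k-\Pi\Delta_k\|_F/\|\Delta_k\|_F$. If $\theta-\theta'$ has upper block $A$ and lower block $S$, then the leading block of $\Delta_0$ is
\begin{equation}\label{init}
\begin{bmatrix}0&A\\A^\top&2S\end{bmatrix}+O^*(\eta)\|\theta-\theta'\|_F .
\end{equation}
So $\|\Delta_0\|_F\ge\frac12\|\theta-\theta'\|_F$ and $t_0=O^*(\eta)$. By Lemmas~\ref{noise} and \ref{linear}, $\|\Delta_{k+1}\|_F\ge\frac12\|\Delta_k\|_F$ for $k<m$. Hence each $Z_k$ with $k\le m$ is an injective immersion of $\Theta$.

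If $\|\Delta_k\|_F>\sqrt\gamma$, then $t_{k+1}=O^*(\sqrt\gamma)$, because both trajectories stay within $O^*(\gamma)$ of $\Sy$. If $\|\Delta_k\|_F\le\sqrt\gamma$, the same two lemmas give
\begin{equation}\label{var}
\Delta_{k+1}=\begin{cases}(I+h\cB_k)\Delta_k+hO^*(\sqrt\gamma)\|\Delta_k\|_F,&k\text{ active},\\ \Delta_k+hO^*(\eta)\|\Delta_k\|_F,&k\text{ quiet},\end{cases}
\end{equation}
where $\cB_k$ belongs to the trajectory of $\theta$. Then $t_{k+1}-t_k$ is at most $hO^*(\sqrt\gamma)$ or $hO^*(\eta)$, respectively. Sum from the last step with $\|\Delta_k\|_F>\sqrt\gamma$, or from $0$ if there is none. We conclude that
\begin{equation}\label{cone}
t_k=O^*(\sqrt\gamma),\qquad k\le m .
\end{equation}

\emph{Step 2: the image is small.} The set $\Pi Z_m(\Theta)$ lies in a ball of radius $2\Lambda$ in $\Sy$, and $\dim\Sy\le3s^2$. Let $c_0$ be a small absolute constant. By (\ref{cone}), we can split $Z_m(\Theta)$ into at most $(C\Lambda)^{3s^2}$ pieces of diameter at most $c_0$. Choose a point $Z$ in a piece, and let $\bar Z=\cH(\Pi Z)$. By (\ref{chord}) and (\ref{cone}), the projection onto the $d$-dimensional space $T_{\bar Z}\cap\Sy$ retains at least half the length of every chord of the piece. So the piece has $d$-dimensional Hausdorff measure at most $(4c_0)^d\le1$. Thus $Z_m(\Theta)$ has measure at most $(C\Lambda)^{3s^2}$.

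\emph{Step 3: the Jacobian is large where $k_*=m$.} Let $J_k$ be the $d$-dimensional Jacobian of $Z_k$ at $\theta$, and let $\mathcal V_k$ be the range of its derivative. By (\ref{init}), $J_0\ge2^{-d}$. Letting $\theta'\to\theta$ shows that (\ref{chord}), (\ref{var}) and (\ref{cone}) hold for tangent vectors. So unit vectors of $\mathcal V_k$ lie within $O^*(\sqrt\gamma)$ of $T_{\bar Z_k}\cap\Sy$. Both spaces have dimension $d$, so their projections differ by $O^*(\sqrt\gamma)$. Expanding the Gram determinant with (\ref{var}) and Lemma~\ref{linear}(b), we find
\[
\log J_{k+1}-\log J_k=\begin{cases}h\tau_k+hO^*(\sqrt\gamma),&k\text{ active},\\ hO^*(\eta),&k\text{ quiet}.\end{cases}
\]
If $k_*=m$, then (\ref{lag}) gives $J_m\ge2^{-d}e^{\Lambda/36-1}$. By injectivity, the area formula and Step 2,
\begin{equation}\label{vol}
\operatorname{vol}\{\theta\in\Theta:k_*=m\}\le(C\Lambda)^{3s^2}e^{-\Lambda/36}.
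\end{equation}

\emph{Step 4: from volume to probability.} In the region (\ref{theta}), each $\theta_i$ has density at most $n^{Cs^2}$. This is clear for its Gaussian upper block, which is independent of $S_i$. The matrix $S_i^2$ is the Gram matrix of $s$ Gaussian vectors, and we expose it column by column. Given its leading minor $S'\succeq I/2$, the off-diagonal entries of the next column are $N(0,S'/n)$. Given these also, the diagonal entry is a constant plus $1/n$ times a chi-square variable with at least two degrees of freedom. Finally, the map $S\mapsto S^2$ has Jacobian at most $3^d$ in the region. This proves the density bound.

Now integrate (\ref{vol}) over $w$, which ranges over a ball of volume at most $1$, and sum over $m\le K\le n$. As $\Lambda\le n$, the probability is at most $n^{Cs^2}e^{-\Lambda/36}$ with $C$ independent of $C_1$. This is at most $n^{-6}$ when $C_1$ is large.
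\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{main}
There is an absolute constant $C_*$ with the following property. Let $M$ be any $\mu$-incoherent matrix of rank $r$, let $s\ge r$ be the guessed rank, and assume (\ref{ass}). Run Algorithm 1 from the random initial guess with any $\alpha\ge\|M\|$. Then, with probability at least $1-n^{-5}$,
\[
\|Y_k-M\|_F\le L\,\alpha(1-p)^k\qquad\text{for all }\ 0\le k\le K=\lceil\sqrt{n/p}\,/L\rceil .
\]
In particular, $\|Y_K-M\|_F\le\varepsilon=L\alpha\exp(-\sqrt{np}/L)$. If $s>r$, the rate is exact: $\|Y_k-M\|\ge\frac12\alpha(1-p)^k$ for all $k\le K$.
\end{theorem}
\begin{proof}
The properties of $U',V',\Omega$ fixed above, together with (\ref{theta}), fail with probability at most $2n^{-6}$. Use Lemma~\ref{largelemma} if $p>\Gamma^{-a}$, and Lemmas~\ref{single} and \ref{volume} otherwise. With probability at least $1-3n^{-6}$, we get $\|F_k\|_F\le\Lambda\le L$ and $\sigma_s(Z_k)\ge1/2$ for all $k\le K$. If $s>r$, then also $\|F_k\|\ge\sigma_s(Z_k)$. Multiply by $\alpha(1-p)^k$.
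\end{proof}

The stopping time need not be chosen carefully, and the output reveals the true rank.

\begin{corollary}\label{cor}
On the event in the proof of Theorem~\ref{main}, the following hold.
\begin{enumerate}
\item[(a)] $\|X_k-M\|_F\le(1+\sqrt k)\,\varepsilon$ for all $k>K$.
\item[(b)] If $\varepsilon\le cp\,\sigma_r(M)$, then $Y_K$ has exactly $r$ singular values larger than $\varepsilon$. If the guessed rank is then lowered to this number, $\|X_k-M\|_F\le(1-p/2)^{k-K-1}\varepsilon$ for all $k>K$.
\end{enumerate}
\end{corollary}
\begin{proof}
Step 2 is the orthogonal projection onto an affine space which contains $M$. So $\|X_{K+1}-M\|_F\le\varepsilon$ and, as observed in \cite{LV},
\begin{equation}\label{pyth}
\|X_k-Y_k\|_F^2=\|X_{k+1}-X_k\|_F^2+\|X_{k+1}-Y_k\|_F^2\ge\|X_{k+1}-X_k\|_F^2+\|X_{k+1}-Y_{k+1}\|_F^2
\end{equation}
for $k\ge1$. Hence $\sum_{k>K}\|X_{k+1}-X_k\|_F^2\le\varepsilon^2$, and (a) follows by the Cauchy--Schwarz inequality.

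The first part of (b) is Weyl's inequality. By (\ref{N2}), the map $P_{T_M}P_{\Omega^c}P_{T_M}$ has norm at most $1-3p/4$, and $P_{\Omega^c}P_{T_M}P_{\Omega^c}$ has the same norm. By (\ref{taylor}) with rank $r$,
\[
X_{k+1}-M=P_{\Omega^c}P_{T_M}P_{\Omega^c}(X_k-M)+O\big(\|X_k-M\|_F^2/\sigma_r(M)\big).
\]
The second part follows by induction.
\end{proof}

\section{The Limit of Algorithm 1 When $r_g\ge\operatorname{Rank}(M)$}
Suppose now that the guessed rank is never lowered. By (\ref{bad}), the set of completions is unbounded when $s>r$, and the iterates could conceivably drift along it. We show that they do not when $np^{s+1}\ge L$. This includes every fixed $p\le1/2$ when $s,\mu$ are fixed and $n$ is large.

\begin{lemma}\label{kernel}
Let $np^{s+1}\ge L$. With probability at least $1-n^{-5}$, every matrix $Y$ of rank at most $s$ satisfies
\[
\|Mw\|\le n\,\|P_\Omega(M-Y)\|_F\,\|w\|\qquad\text{for all }w\in\operatorname{Null}(Y).
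\]
\end{lemma}
\begin{proof}
For a set $J$ of columns, let $I(J)$ be the set of rows which are known in all these columns. If $J$ has $s+1$ elements, each row belongs to $I(J)$ independently with probability $p^{s+1}$. By the matrix Chernoff inequality \cite{Tr},
\[
\sum_{i\in I(J)}U^\top e_ie_i^\top U\succeq\tfrac12p^{s+1}I_r
\]
fails with probability at most $r\exp(-np^{s+1}/(8\mu r))$. By a union bound, with the stated probability it holds for all $J$ with at most $s+1$ elements.

Among the columns of $Y$, choose a basis $J_0$ of its range with the largest volume. By Cramer's rule, for each $j\notin J_0$ there is a null vector $w_j=e_j-\sum_{l\in J_0}c_{jl}e_l$ of $Y$ with all $c_{jl}\in[-1,1]$. On the rows $I(J_0\cup\{j\})$, the vector $Mw_j$ coincides with $P_\Omega(M-Y)w_j$. Since $Mw_j$ lies in the range of $U$,
\[
\|Mw_j\|^2\le2p^{-(s+1)}(s+1)\|P_\Omega(M-Y)\|_F^2\le n\|P_\Omega(M-Y)\|_F^2 .
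\]
Every null vector $w$ equals $\sum_{j\notin J_0}\langle w,e_j\rangle w_j$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{theorem}\label{limit}
In the setting of Theorem~\ref{main}, assume also that $np^{s+1}\ge L$ and $\varepsilon\le\sigma_r(M)/(8n)$. Then, with probability at least $1-2n^{-5}$, both $X_k$ and $Y_k$ converge to a matrix $Y^\star$ with
\[
\operatorname{rank}(Y^\star)\le s,\qquad P_\Omega(Y^\star)=P_\Omega(M),\qquad\|Y^\star-M\|_F\le L\alpha\exp(-\sqrt{np}/L).
\]
\end{theorem}
\begin{proof}
Suppose that $k>K$ and $\|X_k-M\|_F\le\varepsilon$. This is true for $k=K+1$. Let $E=M-Y_k$ and $R=X_k-Y_k$. Then $\|E\|_F\le2\varepsilon$ and $\|P_\Omega E\|_F\le\|R\|_F$. Let $P$ and $Q$ project onto the column and row spaces of $Y_k$. We have $R=P^\perp RQ^\perp$ and
\[
P^\perp EQ^\perp=P^\perp MQ^\perp=(P^\perp E)\,M^\dagger\,(MQ^\perp),
\]
where $M^\dagger$ is the pseudoinverse. By Lemma~\ref{kernel}, $\langle E,R\rangle\le2n\varepsilon\|R\|_F^2/\sigma_r(M)\le\frac14\|R\|_F^2$. Since $X_k-M=R-E$, it follows that
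\[
\|X_{k+1}-M\|_F^2\le\|E\|_F^2\le\|X_k-M\|_F^2-\tfrac12\|X_k-Y_k\|_F^2 .
\]
By induction, all later iterates stay within $\varepsilon$ of $M$, and $X_k-Y_k\to0$.

Convergence of the whole sequence now follows by a standard argument (cf.\ [Attouch, Bolte and Svaiter, 2013\cite{ABS}]). Let $f(Y)=\frac12\|P_\Omega(Y-M)\|_F^2$ if $\operatorname{rank}(Y)\le s$, and $f(Y)=\infty$ otherwise. This function is semialgebraic and continuous on its closed domain. By the \L ojasiewicz inequality of [Bolte, Daniilidis and Lewis, 2007\cite{BDL}], near any compact set of zeros of $f$ we have $f^\vartheta\le A\operatorname{dist}(0,\partial f)$ for some $A$ and $0<\vartheta<1$.

Put $f_k=f(Y_k)$ and $d_k=\|X_{k+1}-X_k\|_F$. If some $f_k=0$, the iterates are constant afterwards, so assume all $f_k>0$. As $X_k-Y_k$ is a proximal normal to the domain at $Y_k$, we have $X_k-X_{k+1}\in\partial f(Y_k)$. By (\ref{pyth}), $f_k-f_{k+1}\ge d_{k+1}^2/2$. For large $k$, concavity of $x^{1-\vartheta}$ then gives
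\[
\frac{2A}{1-\vartheta}\big(f_k^{1-\vartheta}-f_{k+1}^{1-\vartheta}\big)\ge\frac{d_{k+1}^2}{d_k}\ge2d_{k+1}-d_k .
\]
So $\sum d_k<\infty$. The common limit of $X_k$ and $Y_k$ has the stated properties.
\end{proof}

\section{The Alternating Projection Algorithm with the Zero-Filled Initial Guess}
One might expect $X_0=P_\Omega(M)$ to be a better guess than a random matrix which carries no information about $M$. The following example shows that it can be far worse. The spare rank is spent on memorizing one row together with its artificial zeros.

\begin{theorem}\label{zero}
Fix $0<p\le1/2$, and fix $b$ sufficiently large in terms of $p$. Let $M$ be the $n\times n$ rank one matrix whose entries equal $b$ in the first row and $1$ elsewhere, and let $s=2$. With probability tending to one as $n\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] From $X_0=P_\Omega(M)$, Algorithm 1 converges to a completion $Y^\star$ with $\max_{i,j}\lvert Y^\star_{ij}-M_{ij}\rvert\ge b/2$.
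\item[(b)] From the random initial guess with $\alpha=2n$, it converges to a completion $Y^\star$ with $\|Y^\star-M\|_F\le\exp(-n^{1/2-o(1)})$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\mu\le b^2$ and $\sigma_1(M)=(1+o(1))n$, so (b) follows from Theorem~\ref{limit}. In the proof of (a), constants may depend on $p$ but not on $b$ or $n$.

Let $\chi\in\{0,1\}^n$ mark the known positions in the first row. Let $J=(\one-e_1)\one^\top$ and $\Xi=P_\Omega J-pJ$. Let $Q$ be the coordinate projection onto the unknown positions outside the first row. The values of $\chi$ divide the columns into two blocks. With probability tending to one, $\|\chi\|^2=(p+o(1))n$, $\|\Xi\|\le C\sqrt n$, and all row and column sums of $\Xi$ within each block are $o(n)$.

For a small constant $c_1$, consider the matrices
\[
B(t,z)=tJ+e_1z^\top,\qquad p\le t\le1,\quad\|z-b\chi\|\le c_1b\sqrt n .
\]
The angle between $z$ and the line through $\one$ is bounded below. So $B(t,z)$ has rank two, and $\sigma_2(B(t,z))\ge cb\sqrt n$ for large $n$. Its tangent space $T(z)$ depends only on the span of $\one$ and $z$, and $P_{T(z)}$ differs from $P_{T(b\chi)}$ by at most $Cc_1$ in norm.

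Outside the first row, an element of $T(b\chi)$ has entries of the form $x_i+y_j$ on each of the two blocks, and we may arrange that $\sum x_i=0$. On each block,
\[
\sum_{i,j}\Xi_{ij}(x_i+y_j)^2=o(n)\big(\|x\|^2+\|y\|^2\big)=o(1)\sum_{i,j}(x_i+y_j)^2 .
\]
So $\|Q\xi\|_F^2\le(1-p+o(1))\|\xi\|_F^2$ for $\xi\in T(b\chi)$. For small $c_1$ and large $n$, it follows that
\begin{equation}\label{gap}
\|P_{T(z)}Q\|\le1-p/3 .
\end{equation}

Let $z_k^\top$ be the first row of $X_k$, so that $z_0=b\chi$. Put $B_k=B(1-(1-p)^{k+1},z_k)$, $\xi_k=Y_k-B_k$ and $\xi_{-1}=0$. Step 2 of the algorithm gives
\[
X_k=B_k+(1-p)^k\,\Xi+Q\xi_{k-1},\qquad\|z_{k+1}-z_k\|\le\|\xi_k\|_F .
\]
Let $u_k=\|\xi_k\|_F/\sqrt n$. We claim that $u_k\le A(1-p/4)^k$ for a constant $A\ge1$. Assume this for all indices less than $k$. For large $b$ we then have
\[
\|z_k-b\chi\|\le4A\sqrt n/p\le c_1b\sqrt n,\qquad\|X_k-B_k\|\le\sigma_2(B_k)/8 .
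\]
Apply (\ref{taylor}) in the operator norm, and note that the remainder has rank at most $8$. With (\ref{gap}), we obtain
\[
u_k\le C(1-p)^k+(1-p/3)u_{k-1}+\frac Cb\big((1-p)^k+u_{k-1}\big)^2 .
\]
The claim for $k$ follows once $C+4CA^2/b\le Ap/12$. We ensure this by choosing first $A$ and then $b$.

Thus $z_k$ converges to some $z$ with $\|z-b\chi\|\le4A\sqrt n/p$, and the iterates converge to the completion $B(1,z)$. The first row has at least $n/3$ unknown entries. The root mean square of their limits is at most $7A/p\le b/2$, whereas their true value is $b$.
\end{proof}

\section{Remarks on the Accuracy and the Sample Size}
Theorem~\ref{main} says that $nL^2\log^2(L\alpha/\varepsilon)$ entries suffice to reach a prescribed small error $\varepsilon$, whatever the singular values of $M$ are. Only an upper bound on the rank and a crude upper bound on $\|M\|$ are needed. We have not optimized $C_*$. The dependence on $\mu$ and the rank is therefore weaker than in \cite{CLY,Ha}, where the rank is known and the algorithms are designed for the purpose. Unlike the bound in \cite{MF}, ours grows with $r_g$.

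The square root in (\ref{eps}) has a simple source. Each step perturbs the rescaled iterate by about $\sqrt{p/n}$, and our control lasts until these perturbations add up to a constant. We have not proved a matching lower bound on the error of the limit.

We end with two open problems. Is the exponent $\sqrt{np}$ optimal, up to logarithmic factors, for fixed $r<r_g$? Does Theorem~\ref{limit} remain true without the condition $np^{r_g+1}\ge L$? Without that condition, we have only the bound of Corollary~\ref{cor}(a) for the later iterates.

\begin{thebibliography}{99}\small
\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Program. 137 (2013).
\bibitem{BLM} M. Bayati, M. Lelarge and A. Montanari, Universality in polytope phase transitions and message passing algorithms, Ann. Appl. Probab. 25 (2015).
\bibitem{BRS} S. Bellavia, S. Rebegoldi and M. Silei, An inexact alternating projection method with application to matrix completion, arXiv:2507.19224.
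\bibitem{BDL} J. Bolte, A. Daniilidis and A. Lewis, The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM J. Optim. 17 (2007).
\bibitem{BR} R. Bowen and D. Ruelle, The ergodic theory of Axiom A flows, Invent. Math. 29 (1975).
\bibitem{CLY} J.-F. Cai, X. Lu and J. You, Near-optimal nonconvex matrix completion, arXiv:2609.17048.
\bibitem{CR} E. J. Cand\`es and B. Recht, Exact matrix completion via convex optimization, Found. Comput. Math. 9 (2009).
\bibitem{CT} E. J. Cand\`es and T. Tao, The power of convex relaxation: near-optimal matrix completion, IEEE Trans. Inform. Theory 56 (2010).
\bibitem{DC} L. Ding and Y. Chen, Leave-one-out approach for matrix completion: primal and dual analysis, IEEE Trans. Inform. Theory 66 (2020).
\bibitem{EKYY} L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin, Spectral statistics of Erd\H{o}s--R\'enyi graphs I: local semicircle law, Ann. Probab. 41 (2013).
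\bibitem{FL} F. Feppon and P. F. J. Lermusiaux, A geometric approach to dynamical model order reduction, SIAM J. Matrix Anal. Appl. 39 (2018).
\bibitem{Ha} E. Hariri, Optimal sampling and nonconvex recovery for matrix completion, arXiv:2612.47139.
\bibitem{JN} P. Jain and P. Netrapalli, Fast exact matrix completion with finite samples, COLT 2015.
\bibitem{Jin} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, How to escape saddle points efficiently, ICML 2017.
\bibitem{LV} M.-J. Lai and A. Varghese, On convergence of the alternating projection method for matrix completion and sparse recovery problems, arXiv:1711.02151.
\bibitem{LM} A. S. Lewis and J. Malick, Alternating projections on manifolds, Math. Oper. Res. 33 (2008).
\bibitem{MF} J. Ma and S. Fattahi, Convergence of gradient descent with small initialization for unregularized matrix completion, COLT 2024, arXiv:2402.06756.
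\bibitem{MHT} R. Mazumder, T. Hastie and R. Tibshirani, Spectral regularization algorithms for learning large incomplete matrices, J. Mach. Learn. Res. 11 (2010).
\bibitem{Tr} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).
\bibitem{VCR} T. Vu, E. Chunikhina and R. Raich, On asymptotic linear convergence rate of iterative hard thresholding for matrix completion, arXiv:2112.14733.
\end{thebibliography}
\end{document}
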